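# The Exact Inertia Threshold of Multiblock Inertial ADMM with Variable Proximal Weights for the Nonconvex Consensus Problem

Claude

*Autonomous unpublished manuscript*

The alternating direction method of multipliers (ADMM) is often combined with inertial proximal terms. For nonconvex consensus problems with Lipschitz differentiable local functions and a convex regularizer, Liu and Dang stated a convergence theorem that lets the proximal weights vary freely and the inertia approach 1/2. This paper shows that the exact limit under such variation is 1/3. If the penalty is at least 100 times the Lipschitz constant and the objective has the Kurdyka–Łojasiewicz property, every bounded run converges to a critical point, for arbitrary bounded weights and arbitrary inertial parameters in [0, 1/3]. For each inertia in (1/3, 1), each penalty and each number of blocks, the method cycles with periodic weights on a strongly convex problem, in a dimension depending on the inertia. If the regularizer is only lower semicontinuous, cycles occur for every inertia in (0, 1). An explicit planar example satisfies the hypotheses of the earlier theorem and does not converge.

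## 1. Introduction

Consider the regularized consensus problem

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x)+g(x), \tag{1}$$

where each $f_i$ is possibly nonconvex with an $l_f$-Lipschitz gradient, and $g$ is proper, lower semicontinuous and convex. A closed convex constraint can be included in $g$. Giving each agent its own copy of the variable leads to

$$\min\ \sum_{i=1}^N f_i(x_i)+g(x_0)\quad\text{s.t. } x_i=x_0,\quad i=1,\dots,N. \tag{2}$$

ADMM solves (2) by minimizing an augmented Lagrangian with penalty $\rho$, first in $x_0$ and then in the $x_i$, and updating the multipliers. Hong et al. [1] analyzed this method for large $\rho$. Themelis and Patrinos [2] obtained tight parameter ranges for nonconvex ADMM.

Inertial methods add a proximal term with weight $\tau_k$, centered at $x^k+\theta_k(x^k-x^{k-1})$. For monotone inclusions, Alvarez and Attouch [3] allowed arbitrary bounded weights when $\theta_k$ is nondecreasing and $\sup\theta_k<1/3$. Chen et al. [4] obtained the same inertial range for a convex inertial ADMM.

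Analyses based on function values allow more inertia, but they link the parameters of different iterations. Alvarez [5] and Ochs et al. [6] required a combination of the parameters to be monotone. The condition of Boţ et al. [7] implies, in the Euclidean case, $\sup\theta_k<\inf\tau_k/(2\sup\tau_k)$. Hien et al. [8] imposed inequalities between consecutive parameters of a nonconvex inertial ADMM.

Liu and Dang [9] proposed a multiblock inertial ADMM for (2) and stated its convergence under

$$0\le\theta_k<\frac{\rho-l_f^2}{2\rho+2},\qquad \tau_k>\frac{2l_f^2}{\rho-2\rho\theta_k-l_f^2-2\theta_k}. \tag{3}$$

These conditions restrict each iteration separately, and they admit any inertia below 1/2 when $\rho$ is large. How much inertia can a theorem of this kind allow?

We show that the answer is exactly 1/3. Theorem 1 proves convergence of bounded runs when $0\le\theta_k\le1/3$, $\rho\ge100l_f$, the weights are bounded and the objective has the Kurdyka–Łojasiewicz property. It needs no monotonicity or ratio condition, and the penalty does not depend on $N$. Theorem 2 gives cycles for every inertia in $(1/3,1)$, in a suitable dimension. No lower bounds on $\rho$ and $\tau_k$ that are independent of $g$ can exclude them. In particular, [9, Theorem 1] does not hold for variable weights. The examples do not concern constant parameters, which are used in the experiments of [9].

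Several ingredients come from earlier work. Davis and Drusvyatskiy [10] used the Moreau envelope as a potential, and Deng and Gao [11] evaluated it at an extrapolated point for momentum methods with constant parameters. Our backward recursion for the extrapolation coefficients adapts that of Attouch and Cabot [12]. Constructing a function around a prescribed cycle follows Goujaud et al. [13], and our interpolation step is a version of Afriat's construction [14]. The poor behavior of inertia along spirals is discussed by Poon and Liang [15].

Section 2 collects the preliminaries. Section 3 states the algorithm and proves convergence, and Section 4 constructs the cycles. Section 5 gives the planar example, and Section 6 concludes.

## 2. Preliminaries

We use the Euclidean norm and inner product. Put

$$F=\frac1N\Big(g+\sum_{i=1}^Nf_i\Big),\qquad \partial F=\frac1N\Big(\partial g+\sum_{i=1}^N\nabla f_i\Big).$$

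The function $F+\frac{l_f}{2}\|\cdot\|^2$ is convex. Hence, for $v\in\partial F(x)$, $q\in\operatorname{dom}F$ and $\alpha\in[0,1]$,

$$F(q)\ge F(x)+\langle v,q-x\rangle-\tfrac{l_f}2\|q-x\|^2, \tag{4}$$

$$2F(q+\alpha(x-q))-2F(q)\le2\alpha\langle v,x-q\rangle+l_f\,\alpha(2-\alpha)\|x-q\|^2. \tag{5}$$

Inequality (5) follows by applying convexity on the segment $[q,x]$ and then (4).

**Definition 1.** A point $w^*=(\{x_i^*\},x_0^*,\{y_i^*\})$ is a *critical point* of (2) if $x_i^*=x_0^*$ and $y_i^*=-\nabla f_i(x_i^*)$ for all $i$, and $\sum_iy_i^*\in\partial g(x_0^*)$.

**Definition 2** (KL property). The function $F$ has the Kurdyka–Łojasiewicz (KL) property at $x^*$ if

$$\varphi'(F(x)-F(x^*))\operatorname{dist}(0,\partial F(x))\ge1 \tag{6}$$

for all $x$ near $x^*$ with $0<F(x)-F(x^*)<\varepsilon$. Here $\varepsilon>0$, and $\varphi$ is some continuous concave function on $[0,\varepsilon)$ with $\varphi(0)=0$ and a continuous positive derivative on $(0,\varepsilon)$.

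Proper lower semicontinuous semialgebraic functions have this property; see [16].

**Lemma 1** ([16, Lemma 6]). *Suppose that $F$ is constant on a compact set $\Omega$ and has the KL property at each point of $\Omega$. Then (6) holds on a neighborhood of $\Omega$ with a single $\varepsilon$ and a single $\varphi$.*

## 3. Algorithm and Convergence Analysis

Write $w^k=(\{x_i^k\},x_0^k,\{y_i^k\})$ and $d_i^k=x_i^k-x_i^{k-1}$ for $0\le i\le N$. Sums over $i$ run from 1 to $N$.

**Algorithm 1** (inertial ADMM [9]). Choose $w^0$ and $\rho>0$, and set $x_i^{-1}=x_i^0$ for $0\le i\le N$. For $k\ge0$, let $z_i^k=x_i^k+\theta_kd_i^k$ and compute

$$\begin{cases}
x_0^{k+1}=\operatorname{argmin}_x\Big\{g(x)+\sum_i\langle y_i^k,x_i^k-x\rangle+\frac\rho2\sum_i\|x_i^k-x\|^2+\frac{\tau_k}2\|x-z_0^k\|^2\Big\},\\[4pt]
x_i^{k+1}=\operatorname{argmin}_x\Big\{f_i(x)+\langle y_i^k,x-x_0^{k+1}\rangle+\frac\rho2\|x-x_0^{k+1}\|^2+\frac{\tau_k}2\|x-z_i^k\|^2\Big\},\\[4pt]
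y_i^{k+1}=y_i^k+\rho(x_i^{k+1}-x_0^{k+1})+\tau_k(x_i^{k+1}-z_i^k).
\end{cases} \tag{7}$$

The following assumption holds throughout this section.

**Assumption 1.**

(i) $g$ is proper, lower semicontinuous and convex, and each $\nabla f_i$ is $l_f$-Lipschitz.

(ii) $\rho\ge100\,l_f$, $0\le\theta_k\le1/3$, and $0\le\tau_k\le\bar\tau$ for some finite $\bar\tau$.

All subproblems are then strongly convex. Dividing $f_i,g,y_i^k,\tau_k$ and $\rho$ by $\rho$ leaves the primal iterates unchanged. In this section we therefore take $\rho=1$ and $l_f\le1/100$.

**Lemma 2.** *For $k\ge1$, we have $y_i^k=-\nabla f_i(x_i^k)$ and*

$$x_0^{k+1}-x_i^{k+1}=\tau_k(x_i^{k+1}-z_i^k)+\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k). \tag{8}$$

*Moreover, $\partial F(x_0^{k+1})$ contains*

$$v^{k+1}=\frac1N\sum_i\Big[\nabla f_i(x_0^{k+1})-\nabla f_i(x_i^k)-(x_0^{k+1}-x_i^k)\Big]-\frac{\tau_k}N(x_0^{k+1}-z_0^k). \tag{9}$$

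*Proof.* The optimality condition for $x_i^{k+1}$ and the multiplier update give $y_i^{k+1}=-\nabla f_i(x_i^{k+1})$ for all $k\ge0$. Substituting this into the multiplier update gives (8). Substituting it into the optimality condition for $x_0^{k+1}$ gives (9). □

A step with a large weight is almost a pure extrapolation, and it can raise $g(x_0^k)$ by a large amount. Our potential therefore evaluates $F$ at an auxiliary point. For $\tau\ge0$ and $s\in[0,1/2]$, define

$$\alpha(\tau,s)=\begin{cases}1,&\tau<1/2,\\[2pt] \dfrac{1+s}{2\tau+s},&\tau\ge1/2,\end{cases}\qquad \mu(\tau,s)=2\tau\,\alpha(\tau,s). \tag{10}$$

Then $1/(1+2\tau)\le\alpha\le1$. If $\tau<1/2$, then $\mu<1$. Otherwise $\mu=1+(1-\alpha)s\in[1,3/2]$.

Since $\theta_k\le1/3$, the continuous map $s\mapsto\theta_k\mu(\tau_k,s)$ sends $[0,1/2]$ into itself. Solving backward from longer and longer horizons and taking a diagonal limit, we obtain a sequence with

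$$s_k\in[0,1/2],\qquad s_k=\theta_k\,\mu(\tau_k,s_{k+1})\quad\text{for all }k. \tag{11}$$

This sequence is used only in the analysis. Define

$$\begin{aligned}H_k(q)=2F(q)&+\frac1{2N}\Big(\|x_0^k+s_kd_0^k-q\|^2+\tfrac14\|d_0^k\|^2\Big)\\&+\frac1N\sum_i\Big(\|x_i^k+s_kd_i^k-q\|^2+\tfrac12\|d_i^k\|^2\Big),\end{aligned} \tag{12}$$

and let $V_k=\min_qH_k(q)$. The minimum is attained because $H_k$ is closed and strongly convex. The descent of $V_k$ rests on two quadratic inequalities.

**Lemma 3.** *Let $\alpha,\mu$ be given by (10), and put $\gamma=\alpha(2-\alpha)$ and $\nu=\max\{1-\mu,0\}$. For vectors $\xi,d,a$, let $u=d-a$, $h=(1+s)d-\mu a$, and*

$$\begin{aligned}
Q_0(\xi,d,a)={}&-\gamma\|\xi\|^2+2\big(1+(1-\alpha)s-\mu\big)\langle\xi,d\rangle\\&+(s^2+\tfrac14)\|d\|^2-\|d-\mu a\|^2-\tfrac94\|a\|^2,\\
Q_1(\xi,d,a)={}&-\gamma\|\xi\|^2+2\langle\xi,(1-\alpha)(1+s)d-\mu a\rangle-2\tau\langle u,h\rangle\\&+(s^2+\tfrac12)\|d\|^2-\|d-\mu a\|^2-\tfrac92\|a\|^2.
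\end{aligned}$$

*Then $Q_0\le\nu\|\xi\|^2$. Moreover, there is $P\ge0$ such that $Q_1+\frac\nu2\|\xi\|^2\le-P^2$ and*

$$\sqrt\alpha\,\|\xi\|\le3P,\qquad\sqrt\alpha\,\tau\|u\|\le3P,\qquad\|d\|\le2P,\qquad\|h\|\le4P. \tag{13}$$

*Proof.* By the Cauchy–Schwarz inequality,

$$\|d-\mu a\|^2+\tfrac94\|a\|^2\ge\frac9{9+4\mu^2}\|d\|^2. \tag{14}$$

We consider two cases.

(i) Let $\tau\ge1/2$, so that $\mu=1+(1-\alpha)s$ and $\nu=0$. The term $\langle\xi,d\rangle$ in $Q_0$ has coefficient zero. Since $\mu\le3/2$ and $s\le1/2$, (14) gives $Q_0\le0$.

Put $b=2\tau u-d$. Then

$$(1-\alpha)(1+s)d-\mu a=\mu u-\alpha d=\alpha b,\qquad h=\mu u+\alpha sd,\qquad d-\mu a=\mu u-(\mu-1)d.$$

With $\kappa=\mu(2+s/2-\mu)$, completing the square in $\xi$ yields

$$\begin{aligned}Q_1={}&-\alpha(1-\alpha)\|\xi\|^2-\alpha\|\xi-b\|^2-\mu^2\|u\|^2-2\kappa\langle u,d\rangle\\&+(\alpha+\gamma s^2+\tfrac12)\|d\|^2-\tfrac92\|a\|^2.\end{aligned}$$

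We have $\kappa\le(1+s/4)^2<3/2$ and

$$\kappa=1+\tfrac s2+(\mu-1)\tfrac s2-(\mu-1)^2\ge1+s^2-(\mu-1)^2=1+\gamma s^2.$$

Since $2\langle u,d\rangle=\|u\|^2+\|d\|^2-\|a\|^2$, the last four terms of $Q_1$ sum to at most $-2\|u\|^2+\frac12\|d\|^2-3\|a\|^2$. Also, $\frac34\|d\|^2\le\|u\|^2+3\|a\|^2$. Thus $Q_1\le-P^2$, where

$$P^2=\alpha(1-\alpha)\|\xi\|^2+\alpha\|\xi-b\|^2+\|u\|^2+\tfrac14\|d\|^2.$$

The bounds on $d$ and $h$ in (13) are immediate. From $\alpha\|\xi\|\le\sqrt\alpha\|\xi-b\|+\frac32\|u\|+\|d\|$, we get

$$\alpha^2\|\xi\|^2\le\tfrac{29}4\big(P^2-\alpha(1-\alpha)\|\xi\|^2\big),$$

so $\alpha\|\xi\|^2\le9P^2$. Hence $\sqrt\alpha\|b\|\le4P$, and $2\tau u=b+d$ gives the remaining bound.

(ii) Let $\tau<1/2$, so that $\alpha=\gamma=1$, $\mu=2\tau$ and $\nu=1-\mu$. Since $9/(9+4\mu^2)\ge1-\mu/2$, (14) gives

$$Q_0\le-\|\xi\|^2+2\nu\langle\xi,d\rangle-\tfrac\nu2\|d\|^2\le(2\nu-1)\|\xi\|^2\le\nu\|\xi\|^2.$$

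Expanding $Q_1$, we find

$$\begin{aligned}Q_1+\tfrac\nu2\|\xi\|^2={}&-\tfrac{1+\mu}2\|\xi\|^2-2\mu\langle\xi,a\rangle-\big(\tfrac12-s^2+\mu(1+s)\big)\|d\|^2\\&+\mu(3+s+\mu)\langle a,d\rangle-(\tfrac92+2\mu^2)\|a\|^2.\end{aligned}$$

Apply $-2\langle\xi,a\rangle\le\frac34\|\xi\|^2+\frac43\|a\|^2$ and $\langle a,d\rangle\le\|a\|^2+\frac14\|d\|^2$. The resulting coefficients of $\|\xi\|^2$ and $\|d\|^2$ are at most $-1/4$. The coefficient of $\|a\|^2$ is at most $-\frac92+\frac{29}6\mu-\mu^2\le-\frac23$. We may therefore take

$$P^2=\tfrac14\|\xi\|^2+\tfrac14\|d\|^2+\tfrac23\|a\|^2.$$

Then (13) follows from $\tau\|u\|\le\frac12(\|d\|+\|a\|)$ and $\|h\|\le\frac32\|d\|+\|a\|\le\sqrt{21/2}\,P$. □

**Lemma 4.** *For every $k\ge1$,*

$$V_{k+1}\le V_k-\frac1{100N}\sum_i\left(\|d_i^{k+1}\|^2+\frac{\|x_i^{k+1}-x_0^{k+1}\|^2}{1+2\tau_k}\right). \tag{15}$$

*Proof.* Use (10) with $\tau=\tau_k$ and $s=s_{k+1}$. Let $q$ minimize $H_k$, and put $\xi=x_0^{k+1}-q$ and $q^+=q+\alpha\xi$. For $0\le i\le N$, write

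$$d_i=d_i^{k+1},\qquad a_i=\theta_kd_i^k,\qquad r_i=x_0^{k+1}-x_i^{k+1},$$

and define $u_i,h_i$ as in Lemma 3. Then $\|d_i^k\|^2\ge9\|a_i\|^2$, and $s_kd_i^k=\mu a_i$ by (11). Consequently,

$$x_i^{k+1}+sd_i-q^+=(1-\alpha)\xi-r_i+sd_i,\qquad x_i^k+s_kd_i^k-q=\xi-r_i-d_i+\mu a_i. \tag{16}$$

For $i\ge1$, let $e_i=\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)$ and $e_i'=\nabla f_i(x_0^{k+1})-\nabla f_i(x_i^k)$. By (5) and (9),

$$2F(q^+)-2F(q)\le-\frac\mu N\langle u_0,\xi\rangle+\frac{2\alpha}N\sum_i\langle e_i'-r_i-d_i,\xi\rangle+l_f\gamma\|\xi\|^2.$$

Insert this inequality and (16) into $H_{k+1}(q^+)-H_k(q)$. The terms $\|r_i\|^2$ and $\langle r_i,\xi\rangle$ cancel, so $r_i$ remains only in $-\frac2N\langle r_i,h_i\rangle$. Since $r_i=\tau u_i+e_i$ by (8), we obtain

$$V_{k+1}-V_k\le\frac1{2N}Q_0(\xi,d_0,a_0)+\frac1N\sum_i\big[Q_1(\xi,d_i,a_i)+E_i\big],$$

where $E_i=l_f\gamma\|\xi\|^2+2\alpha\langle e_i',\xi\rangle-2\langle e_i,h_i\rangle$.

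Let $P_i$ be the number that Lemma 3 assigns to $(\xi,d_i,a_i)$. By (13),

$$\|e_i\|\le2l_fP_i,\qquad\sqrt\alpha\|r_i\|\le4P_i,\qquad\sqrt\alpha\|e_i'\|\le l_f\sqrt\alpha\|r_i+d_i\|\le6l_fP_i.$$

Hence $E_i\le(18+36+16)l_fP_i^2\le0.7P_i^2$. Since $Q_0/(2N)\le\frac\nu2\|\xi\|^2$, Lemma 3 gives

$$V_{k+1}-V_k\le-\frac{0.3}N\sum_iP_i^2.$$

Finally, $\|d_i\|^2+\alpha\|r_i\|^2\le20P_i^2$ and $\alpha\ge1/(1+2\tau)$, which proves (15). □

From now on, $c$ and $C$ denote positive constants independent of $k$. Put

$$\eta_k=\Big(\sum_i\big(\|d_i^k\|^2+\|x_i^k-x_0^k\|^2\big)\Big)^{1/2},\qquad\beta_k=\eta_k+\eta_{k-1}+\eta_{k-2}.$$

**Lemma 5.** *For $k\ge2$,*

$$V_{k+1}\le V_k-c\,\eta_{k+1}^2,\qquad\|w^k-w^{k-1}\|+\|v^k\|\le C\beta_k,\qquad|V_k-2F(x_0^k)|\le C\beta_k^2. \tag{17}$$

*Proof.* The first inequality follows from (15) and $\tau_k\le\bar\tau$. The identity

$$d_0^k=(x_0^k-x_1^k)+d_1^k-(x_0^{k-1}-x_1^{k-1})$$

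gives $\|d_0^k\|\le2\eta_k+\eta_{k-1}$. Together with Lemma 2, this proves the second inequality.

Next, $V_k\le H_k(x_0^k)\le2F(x_0^k)+C\beta_k^2$. For any $q$, put $t=\|q-x_0^k\|$. Since $\|x_i^k+s_kd_i^k-q\|^2\ge\frac12t^2-C\beta_k^2$, inequality (4) gives

$$H_k(q)\ge2F(x_0^k)-2\|v^k\|t+(\tfrac12-l_f)t^2-C\beta_k^2.$$

Minimizing over $t$ proves the lower bound on $V_k$. □

**Theorem 1.** *Let Assumption 1 hold, and suppose that $\{w^k\}$ is bounded or that $F$ is coercive. Then $\{w^k\}$ is bounded, $\sum_k\|w^{k+1}-w^k\|^2<\infty$, and every cluster point is a critical point of (2). If, in addition, $F$ has the KL property at the cluster points of $\{x_0^k\}$, then*

$$\sum_{k=0}^\infty\|w^{k+1}-w^k\|<\infty,$$

*and $\{w^k\}$ converges to a critical point.*

*Proof.* If $F$ is coercive, then $V_k\ge2\inf F>-\infty$. If $\{w^k\}$ is bounded, then $V_k$ is bounded below by the last inequality in (17). In both cases $V_k$ decreases to a finite limit $2F^*$, and $\sum\beta_k^2<\infty$. Thus the steps are square summable, and

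$$x_i^k-x_0^k\to0,\qquad v^k\to0,\qquad F(x_0^k)\to F^*.$$

In the coercive case, these limits and Lemma 2 show that $\{w^k\}$ is bounded.

Let $x^*$ be a cluster point of $\{x_0^k\}$. Passing to the limit in (4) gives $F(q)\ge F^*-\frac{l_f}2\|q-x^*\|^2$ for all $q$. With lower semicontinuity, this shows that $F(x^*)=F^*$ and $0\in\partial F(x^*)$. By Lemma 2, every cluster point of $\{w^k\}$ is critical.

Now assume the KL property, and take $\varphi$ from Lemma 1 for the cluster set of $\{x_0^k\}$. Put $\Delta_k=(V_k-2F^*)/4$. If some $\Delta_k$ with $k\ge2$ vanishes, then the sequence is eventually constant by (17). Otherwise, for each large $k$, one of the following cases occurs.

(i) $F(x_0^k)-F^*\ge\Delta_k$. Then (6) and concavity give $\varphi'(\Delta_k)\|v^k\|\ge1$.

(ii) $F(x_0^k)-F^*<\Delta_k$. Then (17) gives $2\Delta_k\le C\beta_k^2$.

In either case, the concave function $\Phi(t)=\varphi(t)+\sqrt t$ satisfies $\Phi'(\Delta_k)\beta_k\ge c$. Therefore

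$$\eta_{k+1}^2\le C(\Delta_k-\Delta_{k+1})\le C\beta_k\big(\Phi(\Delta_k)-\Phi(\Delta_{k+1})\big),$$

and so

$$\eta_{k+1}\le\tfrac14(\eta_k+\eta_{k-1}+\eta_{k-2})+C\big(\Phi(\Delta_k)-\Phi(\Delta_{k+1})\big).$$

Summing gives $\sum\eta_k<\infty$, and (17) completes the proof. □

**Remark 1.** The penalty condition has the right order. If $\tau_k=0$, $\rho<l_f$ and $f_i=-\frac{l_f}2\|\cdot\|^2$, then the local subproblem has no solution. The constant 100 has not been optimized.

## 4. Nonconvergence Analysis

In this section $\theta_k=\theta\in(0,1)$, and $\rho>0$ is arbitrary. We first reduce the problem to the inertial proximal point method, then to finitely many inequalities, and finally solve those inequalities.

**Definition 3.** Let $g_0$ be proper and lower semicontinuous. Let $\{p^k\}_{k\ge0}$ be periodic and nonconstant, and let $\{\sigma_k\}_{k\ge0}$ be periodic and positive. Put $\zeta^0=p^0$ and $\zeta^k=p^k+\theta(p^k-p^{k-1})$ for $k\ge1$. These sequences form a *stable cycle* of $g_0$ if there is $\varepsilon>0$ such that, for every $k\ge0$, the point $p^{k+1}$ is the unique minimizer of

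$$g_0+\tfrac\sigma2\|\cdot-z\|^2\qquad\text{whenever }|\sigma-\sigma_k|<\varepsilon\text{ and }\|z-\zeta^k\|<\varepsilon. \tag{18}$$

**Lemma 6.** *Suppose that $g_0$ has a stable cycle. Fix $N\ge1$, $\rho>0$, functions $f_i$ with $l_f$-Lipschitz gradients, and a bounded set $B$. For all large $M$, Algorithm 1 with $g=Mg_0$ and $\tau_k=M\sigma_k$ has the following property. If $(\{x_i^0\},\{y_i^0\})\in B$ and $\|x_0^0-p^0\|<\varepsilon/2$, then $\{w^k\}$ is bounded and $x_0^k=p^k$ for all $k\ge1$.*

*Proof.* For large $M$, the local subproblems are strongly convex. As in Lemma 2, $y_i^k=-\nabla f_i(x_i^k)$ for $k\ge1$. Put

$$\tilde p_i^{\,k}=p^{k+1}-\big(y_i^k+\nabla f_i(x_i^k)\big)/\rho,$$

which equals $p^{k+1}$ for $k\ge1$. Choose $R$, independent of $M$ and of the initial point in $B$, that bounds all $\|\tilde p_i^{\,k}\|$ and $\|x_i^0\|$ for $i\ge1$. Let

$$s=\frac\theta{1-\theta},\qquad \hat x_i^k=x_i^k+sd_i^k,\qquad R'=R+s+l_f/\rho.$$

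We prove by induction on $k$ that

$$x_0^j=p^j\quad(1\le j\le k),\qquad\|d_i^k\|\le1,\quad\|\hat x_i^k\|\le R'\quad(1\le i\le N). \tag{19}$$

This holds for $k=0$. Given (19), the vectors $x_i^k$ and $y_i^k$ are bounded independently of $k$ and $M$, and $\|z_0^k-\zeta^k\|<\varepsilon/2$. The $x_0$-subproblem is equivalent to minimizing the function in (18) with

$$\sigma=\sigma_k+\frac{N\rho}M,\qquad z=\frac{M\sigma_kz_0^k+\sum_i(\rho x_i^k+y_i^k)}{M\sigma_k+N\rho}=z_0^k+O(1/M).$$

Thus $x_0^{k+1}=p^{k+1}$ when $M$ is large.

With $e_i=\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)$, the local optimality condition reads

$$\tau_k(d_i^{k+1}-\theta d_i^k)=\rho(\tilde p_i^{\,k}-x_i^{k+1})-e_i. \tag{20}$$

It gives $(\tau_k+\rho-l_f)\|d_i^{k+1}\|\le\tau_k\theta+\rho(R+R'+s)$, so $\|d_i^{k+1}\|\le1$ when $M$ is large. Equation (20) can also be written as

$$\tau_k(1-\theta)(\hat x_i^{k+1}-\hat x_i^k)=\rho\big(\tilde p_i^{\,k}+sd_i^{k+1}-e_i/\rho-\hat x_i^{k+1}\big).$$

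Hence $\hat x_i^{k+1}$ is a convex combination of $\hat x_i^k$ and a vector of norm at most $R'$. The requirements on $M$ do not depend on $k$, so the induction is complete. □

**Lemma 7.** *Let $p_0,\dots,p_{T-1}\in\mathbb R^n$, where $T\ge3$, and put*

$$\phi_k=p_k-(1+\theta)p_{k-1}+\theta p_{k-2},$$

*with subscripts taken modulo $T$. Suppose that*

$$\langle\phi_k,p_j-p_k\rangle>0\qquad\text{for }0\le k<j\le T-1. \tag{21}$$

*Then some strongly convex semialgebraic function $g_0:\mathbb R^n\to\mathbb R$ has a stable cycle through these points.*

*Proof.* The points are distinct by (21). For $\Lambda>1$, put $c_k=\Lambda^{2(T-k)}$ and $\omega_k=\Lambda c_k$. Let $\kappa_k=1$ for $k<T-1$, and let $\kappa_{T-1}=\omega_{T-1}(1+\|p_{T-2}-p_{T-3}\|)$. Define

$$g_0=\max_{0\le k<T}\ell_k,\qquad\ell_k(x)=c_k-\omega_k\langle\phi_k,x-p_k\rangle+\kappa_k\|x-p_k\|+\|x-p_k\|^2. \tag{22}$$

This function is strongly convex and semialgebraic.

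Take $\Lambda$ large. If $j>k$, then (21) gives $\ell_k(p_j)<0<c_j$. If $j<k$, then $\ell_k(p_j)=O(\Lambda c_k)$, which is less than $\Lambda^2c_k\le c_j$. Therefore $g_0=\ell_j$ near $p_j$, and $\partial g_0(p_j)$ is the closed ball with center $-\omega_j\phi_j$ and radius $\kappa_j$.

Set $p^k=p_{k-2}$ and $\sigma_k=\omega_{k-1}$, again modulo $T$. For $k\ge1$, the vector $\sigma_k(\zeta^k-p^{k+1})$ is the center of $\partial g_0(p^{k+1})$. For $k=0$, its distance from the center is $\omega_{T-1}\theta\|p_{T-2}-p_{T-3}\|<\kappa_{T-1}$. It is thus always an interior point. Only finitely many cases occur, so (18) holds for some $\varepsilon>0$. □

We solve (21) by chaining quarter turns about the origin, each of which increases the radius. This is where $\theta>1/3$ is needed. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 8.** *Let $1/3<\theta<1$. There are $m\ge2$, $\Gamma>1$ and points $a_0=1,a_1,\dots,a_m=\mathrm i\Gamma$ with the following properties.*

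*(i) $\operatorname{Re}a_j$ is strictly decreasing and $\operatorname{Im}a_j$ is strictly increasing.*

*(ii) Put $\psi_1=a_1-a_0$ and $\psi_j=a_j-(1+\theta)a_{j-1}+\theta a_{j-2}$ for $j\ge2$. Then, for $1\le j\le m$,*

$$\langle\psi_j,a-a_j\rangle>0\qquad\text{for all }a\in\{a_{j+1},\dots,a_m\}\cup S,$$

*where $S=\{a:\operatorname{Re}a\le0,\ 0\le\operatorname{Im}a<\Gamma\}$.*

*Proof.* Let $c_*=\frac{3\theta-1}{2(1-\theta)}>0$, and fix $0<c<\min\{c_*,1/2\}$. For large $m$, put

$$\epsilon=\frac\pi{2m},\qquad\lambda=e^{c\epsilon^2+\mathrm i\epsilon},\qquad a_j=(1-\epsilon^{3/2})\lambda^j+\epsilon^{3/2}\,\frac{\theta^j-\theta^m}{1-\theta^m}.$$

Then $a_0=1$ and $a_m=\mathrm i\Gamma$, where $\Gamma=(1-\epsilon^{3/2})e^{c\pi\epsilon/2}>1$. Taylor expansion gives

$$\begin{aligned}1-\lambda^{-1}&=\mathrm i\epsilon+(c+\tfrac12)\epsilon^2+O(\epsilon^3),\\(1-\lambda^{-1})(1-\theta\lambda^{-1})&=(1-\theta)\big(\mathrm i\epsilon-(c_*-c)\epsilon^2\big)+O(\epsilon^3).\end{aligned}$$

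For large $m$, these two numbers have arguments $\pi/2-\delta_1$ and $\pi/2+\delta_2$, with $0<\delta_1<\epsilon$ and $0<\delta_2<\pi/2$.

The increment $a_l-a_{l-1}$ is a positive multiple of $\lambda^l(1-\lambda^{-1})$ plus a negative real number. Hence

$$\frac\pi2<\frac\pi2+l\epsilon-\delta_1\le\arg(a_l-a_{l-1})<\pi\qquad(1\le l\le m), \tag{23}$$

which proves (i).

We next show that, for $1\le j\le m$,

$$\operatorname{Re}\psi_j<0,\qquad\langle\psi_j,a_j\rangle<0,\qquad\langle\psi_j,a_l-a_{l-1}\rangle>0\quad(j<l\le m). \tag{24}$$

Let $j\ge2$. The recurrence defining $\psi_j$ annihilates the sequences $1$ and $\theta^j$, so

$$\psi_j=(1-\epsilon^{3/2})\lambda^j(1-\lambda^{-1})(1-\theta\lambda^{-1}),\qquad\arg\psi_j=\frac\pi2+j\epsilon+\delta_2\in\Big(\frac\pi2,\frac{3\pi}2\Big).$$

Thus $\psi_j$ has negative inner product with both $1$ and $\lambda^j$, and hence with $a_j$. For $l>j$, (23) places $\arg(a_l-a_{l-1})-\arg\psi_j$ in $(-\delta_2,\pi/2)$. This proves (24) for $j\ge2$.

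For $j=1$, the vector $\psi_1$ and all the increments lie in the open second quadrant. Moreover,

$$\langle\psi_1,a_1\rangle=\operatorname{Re}\psi_1+|\psi_1|^2\le-(1-\theta)\epsilon^{3/2}+O(\epsilon^2)<0.$$

So (24) holds in this case too.

By (24), the affine function $a\mapsto\langle\psi_j,a-a_j\rangle$ is positive at every later $a_l$ and at $0$. It is nonnegative at $\mathrm i\Gamma$, and it increases as $\operatorname{Re}a$ decreases. It is therefore positive on $S$. □

**Lemma 9.** *For every $\theta\in(1/3,1)$, system (21) has a solution in some finite dimension.*

*Proof.* With the points of Lemma 8, define a real sequence by

$$\begin{gathered}u_j=0\quad(j<-m),\qquad u_{j-m}=\operatorname{Im}a_j/\Gamma,\quad u_j=\operatorname{Re}a_j\quad(0\le j\le m),\\ u_j=(1+\theta)u_{j-1}-\theta u_{j-2}\quad(j>m).\end{gathered}$$

We have $u_0=1$, $u_{\pm m}=0$, and $u_j-u_{j-1}=-\theta^{j-m}u_{m-1}$ for $j\ge m$. Hence the sequence is bounded, $u_j\le0$ for $j\ge m$, and $u_j<1$ for $j\ne0$.

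Let $\mathbf e_0,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^{K+1}$, where $K\ge1$ will be large. Put $T=Km+3$ and

$$p_k=u_k\mathbf e_0+\sum_{h=1}^K\Gamma^h\max\{u_{k-hm},0\}\,\mathbf e_h\qquad(0\le k\le Km),$$

$$p_{Km+1}=\tfrac12\Gamma^K\mathbf e_K-\tfrac2\theta\mathbf e_0,\qquad p_{Km+2}=0.$$

We verify (21) in three cases.

(i) Let $k=0$. Then $p_0=\mathbf e_0$ and $\phi_0=-\mathbf e_0+\frac\theta2\Gamma^K\mathbf e_K$. Every later point has coordinate $0$ less than 1 and coordinate $K$ nonnegative. This gives (21).

(ii) Let $k=hm+j$, with $0\le h<K$ and $1\le j\le m$. The coordinates of $\phi_k$ above $h+1$ vanish. If $h\ge1$, its coordinate $0$ also vanishes, by the recurrence for $u$. Coordinates $1,\dots,h-1$ vanish at $p_k$ and at all later points. Thus only coordinates $h$ and $h+1$ contribute to (21).

Define $\Pi x=\Gamma^{-h}(\langle x,\mathbf e_h\rangle+\mathrm i\langle x,\mathbf e_{h+1}\rangle)$. Then $\Pi p_{hm+l}=a_l$ for $0\le l\le m$, and $\Pi$ maps every point after $p_{(h+1)m}$ into $S$.

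For $j\ge2$, we have $\Pi\phi_k=\psi_j$, and Lemma 8 gives (21). For $j=1$, the number $\Pi p_{hm-1}$ equals $u_{-1}$ if $h\ge1$ and $0$ if $h=0$. Hence $\Pi\phi_k=\psi_1-t$ for some real $t>0$. The images of all later points have real part at most $\operatorname{Re}a_1$, so the term $-t$ contributes a nonnegative amount. Lemma 8 again gives (21).

(iii) Let $k=Km+1$. The only later point is $0$. Coordinate $K$ of $\phi_k$ equals $\Gamma^K(-\frac12-\theta(1-u_{-1}))\le-\Gamma^K/2$, and coordinate $0$ is bounded independently of $K$. Hence

$$\langle\phi_k,-p_k\rangle\ge\Gamma^{2K}/4-O(1),$$

which is positive for large $K$. □

Without convexity, one dimension and any positive inertia suffice.

**Lemma 10.** *For every $\theta\in(0,1)$, some function $g_0:\mathbb R\to\mathbb R\cup\{+\infty\}$ with a finite domain has a stable cycle.*

*Proof.* Choose an integer $m\ge0$ with $1/2<\theta2^m\le1$. Put $g_0(0)=1$ and $g_0(\pm2^j)=\Lambda^{2(m+1-j)}$ for $0\le j\le m$, and let $g_0=+\infty$ elsewhere. Start at $p^0=2^m$, and then repeat the list

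$$0,\,-2^0,\dots,-2^m,\ 0,\ 2^0,\dots,2^m.$$

Let $\sigma_k=\Lambda g_0(p^{k+1})$.

Consider the function in (18) at $(\sigma,z)=(\sigma_k,\zeta^k)$, and write $p=p^{k+1}$. Its value at $p$ is $O(\Lambda)g_0(p)$. A point with a larger value of $g_0$ has $g_0\ge\Lambda^2g_0(p)$, so it is strictly worse for large $\Lambda$. This settles the case $p=0$.

If $p=\pm2^j$, then $\zeta^k$ has the sign of $p$, and $2^{j-1}<|\zeta^k|\le2^j$. The remaining competitors are $0$, $-p$ and $\pm2^l$ with $l>j$. All are strictly farther from $\zeta^k$ than $p$ is, so they are also strictly worse for large $\Lambda$. These finitely many strict inequalities persist under small changes of $(\sigma,z)$. □

**Theorem 2.** *Let $1/3<\theta<1$. There are a dimension $n$, a strongly convex semialgebraic function $g_0:\mathbb R^n\to\mathbb R$, and a positive periodic sequence $\{\sigma_k\}$ with the following property.*

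*Take any $N\ge1$, any $\rho>0$, and any functions $f_i$ on $\mathbb R^n$ with Lipschitz gradients. For all sufficiently large $M$, problem (1) with $g=Mg_0$ is strongly convex, and Algorithm 1 with $\theta_k=\theta$ and $\tau_k=M\sigma_k$ fails to converge from a nonempty open set of initial points $w^0$. From these points, $\{w^k\}$ is bounded and $\{x_0^k\}_{k\ge1}$ is periodic and nonconstant.*

*If $g_0$ is only required to be proper, lower semicontinuous and semialgebraic, the same nonconvergence occurs with $n=1$ for every $\theta\in(0,1)$.*

*Proof.* For the first statement, combine Lemmas 9, 7 and 6. The function $Mg_0$ obtained from (22) is $2M$-strongly convex, so (1) is strongly convex when $2M>Nl_f$. For the last statement, combine Lemmas 10 and 6. □

**Remark 2.** A stable cycle is itself an orbit of the inertial proximal point method, started from rest, with periodic step sizes $1/\sigma_k$. Thus the constant 1/3 in [3] cannot be increased even for subdifferentials of strongly convex functions on finite-dimensional spaces.

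## 5. Numerical Example

This section gives a planar solution of (21) that can be checked by hand. Take $\theta=0.49$, $T=9$, $p_8=(0,0)$, and the points in Table 1. All entries are exact.

**Table 1:** A cycle of period nine for $\theta=0.49$.

| $k$ | $p_k$ | $\phi_k$ | $\langle\phi_k,p_k\rangle$ | $\min_{k<j\le7}\langle\phi_k,p_j\rangle$ |
|---|---|---|---|---|
| 0 | (48, 4) | (−1, 5.96) | −24.16 | 52.20 |
| 1 | (67, 20) | (−4.52, 14.04) | −22.04 | 402.72 |
| 2 | (60, 48) | (−16.31, 20.16) | −10.92 | 962.22 |
| 3 | (30, 72) | (−26.57, 10.28) | −56.94 | 1157.53 |
| 4 | (−13, 79) | (−28.30, −4.76) | −8.14 | 1251.86 |
| 5 | (−55, 64) | (−20.93, −18.43) | −28.37 | 1244.58 |
| 6 | (−85, 29) | (−9.42, −27.65) | −1.15 | 831.40 |
| 7 | (−100, 4) | (−0.30, −7.85) | −1.40 | — |

The table shows that $\langle\phi_k,p_k\rangle<0\le\langle\phi_k,p_j\rangle$ for $k<j\le8$, so (21) holds. Take $g_0$ from (22), any $N$, $f_i=\frac12\|\cdot\|^2$ and $\rho=600$. Then $l_f=1$, and (3) becomes

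$$0.49<599/1202,\qquad\tau_k>2/10.02.$$

Both conditions hold for $\tau_k=M\sigma_k$ with $M$ large. The data are semialgebraic, so the potential of [9] has the KL property for every value of its coefficient. By Lemma 6, the iterates for $g=Mg_0$ started at $x_0^0=p_7$ are bounded, and $x_0^k$ visits the nine points forever. Thus the hypotheses of [9, Theorem 1] hold and its conclusion fails.

The gap in the proof lies in [9, Remark 2]. The coefficients $\gamma_1$ and $\gamma_2$ there depend on $k$. Telescoping requires $\gamma_1$ at step $k$ to exceed $\gamma_2$ at step $k+1$, and (3) does not compare different steps.

## 6. Conclusion

For the consensus problem with a convex regularizer and freely varying bounded proximal weights, the dimension-independent inertia threshold of the multiblock inertial ADMM is 1/3, endpoint included. Up to this value, a penalty of at least $100l_f$ and the KL property ensure convergence of bounded runs for any number of blocks. Above it, the method can cycle on strongly convex problems, whatever the penalty. For general lower semicontinuous regularizers, no constant inertia in $(0,1)$ is safe. The best penalty constant, the threshold in a fixed dimension, and the threshold under a prescribed bound on $\sup\tau_k/\inf\tau_k$ are not determined here.
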